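\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IRD}{\textup{\texttt{IRD}}}
\newcommand{\EIRD}{\textup{\texttt{EIRD}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal Regret Rates for Recommendations to Agents\\ with Discounted Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of repeatedly offering $k$ of $n$ items to an agent whose preferences are an unknown Lipschitz function of a discounted average of its past choices, under adversarial rewards and bandit feedback. For a memory horizon of $T^c$, \citet{AB24} obtain regret $\tilde O(T^{1-c/4})$ against the \emph{everywhere instantaneously realizable distributions} (the EIRD set). We give a polynomial-time algorithm with regret $\tilde O(\sqrt T+T^{1-c})$ against the same benchmark, even when rewards are chosen adaptively. For uniform memory this improves $\tilde O(T^{3/4})$ to $\tilde O(\sqrt T)$, and the latter rate persists for every $c\ge 1/2$, where it is optimal up to logarithmic factors. For every $c<1/2$ we prove a matching $\Omega(T^{1-c})$ lower bound for adaptive rewards, as well as an $\Omega(T^{1-2c})$ lower bound for a fixed and known reward vector.
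\end{abstract}

\section{Introduction}

A platform decides what its users see, but the users decide what they consume, and their tastes shift with what they have consumed. \citet{AB22,AB24} model this as a bandit problem in which the recommender offers a menu and an agent picks from it according to history-dependent scores. They identify a benchmark against which sublinear regret is possible: the item distributions that can be induced whatever the agent's history may be. Their best rate is $\tilde O(T^{3/4})$, and it degrades as soon as the agent's memory is polynomially shorter than $T$. \citet{AB22} list the optimal rate as an open problem.

The algorithm of \citet{AB24} alternates between estimating scores and optimizing. It pays for every estimation round, and it pays the full size of the estimation error in every other round. Since scores keep moving, this error cannot be made very small.

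We avoid both costs. Our estimates are updated from the menus we would show anyway, and they are trained to minimize the \emph{signed} effect of their error on regret. The cost that remains is a quadratic measure of how much the agent's memory fluctuates. The recommender influences that memory, and a suitable perturbation of the rewards cancels this cost.

\subsection{Setting}

In round $t\in[T]$ we offer a menu $K_t$ of $k$ items out of $n$. The agent holds a memory vector $v_t$, which is the $\gamma$-discounted average of its earlier choices, and picks $i\in K_t$ with probability proportional to a score $f_i(v_t)$. The functions $f_i$ are unknown, are $L$-Lipschitz, and take values in $[\lambda,1]$. We see only the chosen item and its reward. The memory horizon is $H=1/(1-\gamma)$.

\subsection{Our Results}

In Section \ref{sec:upper} we give an efficient algorithm whose regret against $\EIRD$ is
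\[
\operatorname{poly}(n,1/\lambda)\,\log^4(T)\cdot\big(L\sqrt T+L^2\,T/H\big)
\]
(Theorem \ref{thm:main}). In Section \ref{sec:lower} we show that neither power of $T$ can be improved (Theorems \ref{thm:sqrt} and \ref{thm:lower}). For $H=T^c$, with the other parameters fixed and logarithms omitted, the bounds are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $0<c<1/2$ & $1/2\le c\le 1$\\ \hline
Upper bound of \citet{AB24} & $T^{1-c/4}$ & $T^{1-c/4}$\\
Our upper bound, adaptive or oblivious rewards & $T^{1-c}$ & $T^{1/2}$\\
Lower bound, adaptive rewards & $T^{1-c}$ & $T^{1/2}$\\
Lower bound, oblivious rewards & $T^{\max(1/2,\,1-2c)}$ & $T^{1/2}$\\ \hline
\end{tabular}
\end{center}

Three qualifications apply. First, our improvement concerns $T$ and $H$. Our dependence on $n$, $1/\lambda$ and $L$ is polynomial, but it is larger than the factor $(n/\lambda)^{3/2}L^{1/4}$ in \citet{AB24}. Second, the lower bounds for $c<1/2$ use a constant menu size that depends on $c$. Third, when $c<1/2$ and rewards are fixed in advance, the last row of the table leaves a gap that we do not close.

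\subsection{Related Work}

\paragraph{Recommendations with adaptive preferences}
The model and the $\EIRD$ benchmark are due to \citet{AB22}, who treat uniform memory and parametric scores. Discounting, smooth models and menu times are due to \citet{AB24}, whose bound is the best we know of for our setting. They also study larger benchmarks for ``scale-bounded'' preferences, which we do not consider. \citet{BPR24} treat a version of the problem as online control. With known dynamics and fully observed losses they obtain $O(\sqrt{T/\theta})$ regret for memory update speed $\theta$, and their algorithm for bandit feedback has regret $O(T^{3/4})$.

\paragraph{Multinomial logit bandits}
For fixed scores and known rewards, \citet{AAGZ19} obtain $\tilde O(\sqrt T)$ regret. They estimate a ratio of scores by counting selections of one option until another is selected. Our counters adapt this idea to menus that change every round; see also \citet{NB16}. \citet{FGG23} study dynamic regret under non-stationary scores. \citet{YWW26} let scores depend on past displays and choices, and obtain $\tilde O(\sqrt T)$ regret up to planning error, in a parametric model with fixed rewards.

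\paragraph{Tools from online learning}
We use the exploration bonus of EXP3.P \citep{ACFS02}, weight capping as in bandits with multiple plays \citep{UNK10}, and the score-function gradient of \citet{W92}. We handle constraints by modifying losses, in the spirit of \citet{CO18}. Summing learners over dyadic time scales is a known route to dynamic regret bounds \citep{ZCP23,JO24}, and Lemma \ref{lem:track} is an elementary variant of it.

\section{Preliminaries}

We write $\Delta(n)$ for the simplex, $e_i$ for its vertices, and $\norm{\cdot}$ for the Euclidean norm. For any sequence, $\delta h_t=h_{t+1}-h_t$ denotes the forward difference. We assume $2\le k<n$.

\subsection{Interaction Model}

A preference model $M$ consists of functions $f_1,\dots,f_n:\Delta(n)\to(0,1]$. When shown a $k$-set $K$ at memory $v$, the agent chooses according to
\[
p_i(K,v)=\frac{f_i(v)\,\one[i\in K]}{\sum_{j\in K}f_j(v)}.
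\]
In round $t$ the adversary fixes $r_t\in[0,1]^n$, we draw $K_t$, the agent draws $i_t\sim p(K_t,v_t)$, and we observe $i_t$ and $r_t(i_t)$. An \emph{oblivious} adversary fixes all rewards in advance. An \emph{adaptive} adversary may base $r_t$ on $M$ and on everything that happened before round $t$. We write $\E_t$ and $\Pr_t$ for conditioning on all that precedes the draw of $K_t$, including $r_t$.

\subsection{Realizable Distributions}

The set $\IRD(v,M)$ is the convex hull of the vectors $p(K,v)$ over all menus $K$, and $\EIRD(M)=\bigcap_v\IRD(v,M)$. We assume that $\EIRD(M)$ is nonempty. Regret is
\[
\Reg(T)=\E\Big[\max_{x^*\in\EIRD(M)}\sum_{t=1}^T\ip{r_t}{x^*-e_{i_t}}\Big].
\]
Every $x\in\IRD(v,M)$ satisfies
\begin{equation}\label{eq:ird}
kx_a\le\sum_j x_j\,\frac{f_a(v)}{f_j(v)}\qquad\text{for all }a\in[n].
\end{equation}
Indeed, the inequality is linear in $x$, and for $x=p(K,v)$ its right side is $kf_a(v)/\sum_{j\in K}f_j(v)$.

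\subsection{Discounted Memory and Smooth Preferences}

\begin{definition}[Discounted Memory]
For $\gamma\in[0,1]$, a $\gamma$-discounted memory starts at any $v_1\in\Delta(n)$ and satisfies $v_{t+1}=\kappa_t\sum_{s\le t}\gamma^{t-s}e_{i_s}$, where $\kappa_t=1/\sum_{s=0}^{t-1}\gamma^s$.
\end{definition}
Equivalently,
\begin{equation}\label{eq:mem}
v_{t+1}=v_t+\kappa_t(e_{i_t}-v_t).
\end{equation}
The steps $\kappa_t$ are nonincreasing. Since $\kappa_t=1-\gamma+\gamma^t\kappa_t$, they satisfy $1-\gamma\le\kappa_t\le1-\gamma+1/t$.

\begin{definition}[Smooth Models]
$M$ is $(\lambda,L)$-smooth if $\lambda\le f_i(v)\le1$ and $|f_i(v)-f_i(v')|\le L\norm{v-v'}_1$ for all $i,v,v'$.
\end{definition}
We take $L\ge1$. As in \citet{AB24}, the algorithm knows $\gamma,\lambda,L$ and $T$. We write $\varphi(v)=(\log f_i(v))_{i}$, which lies in the box $\Theta=[\log\lambda,0]^n$.

\section{Targeting EIRD at the Optimal Rate}\label{sec:upper}

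Until Theorem \ref{thm:main}, we suppose that $M$ is $(\lambda,L)$-smooth and that the memory follows \eqref{eq:mem} from a known $v_1$ with known steps $\kappa\ge\kappa_1\ge\kappa_2\ge\dots>0$. A short burn-in will make $\kappa$ small. All lemmas in this section are proved in Appendix \ref{app:upper}.

\subsection{Splitting Regret via Capped Menu Times}\label{sec:menus}

Let $x\in\Delta(n)$ be a target with positive entries, and let $\theta\in\Theta$ give score estimates $F_j=e^{\theta_j}$. Write $F(K)=\sum_{j\in K}F_j$, and let $\hat p(K)$ be the choice distribution on $K$ under $F$. The target need not be realizable, so we cap the menu times of \citet{AB24} at one:
\[
h_j=x_j/F_j,\qquad \mu_j=\min(1,h_j/\tau),\qquad Z=\ip{\mu}{F},
\]
where $\tau>0$ is the unique value for which $\sum_j\mu_j=k$. Let $a$ be the first index maximizing $h_j$, and let $A=\one[kh_a>\sum_jh_j]$ indicate whether capping was needed.

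Let $\pi$ be a distribution on menus with marginals $\mu$, obtained by systematic sampling \citep{M49}. That is, partition $[0,k)$ into intervals of lengths $\mu_j$, draw $s$ uniformly from $[0,1)$, and take the items whose intervals meet $s+\mathbb Z$. At most $n$ menus can occur. We draw our menu from
\[
z(K)=\pi(K)F(K)/Z .
\]
If the estimates were exact, the agent's choice would have law $q=\E_{K\sim z}\,\hat p(K)$, where $q_j=\mu_jF_j/Z$. Put $\hat\rho_{ij}=F_i/F_j$ and $\Lambda=k/\lambda$.

\begin{lemma}\label{lem:cap}
We have $\mu_j\ge\lambda x_j$ and $\Pr_{K\sim z}[j\in K]\ge\lambda^2x_j$ for all $j$. If $A=1$, then $a\in K$ almost surely. For every $r\in[0,1]^n$,
\[
\ip{r}{x-q}\le\Lambda A\Big(kx_a-\sum_jx_j\hat\rho_{aj}\Big).
\]
\end{lemma}

Now let $v$ be the true memory, let $\rho_{ij}=f_i(v)/f_j(v)$, and let $i$ be the agent's choice from $K\sim z$. With $B=2+k^3/\lambda^6$, define a penalized reward $u$ and a gradient $G$ by
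\begin{align}
u_j&=r_j+\Lambda A\,(\rho_{aj}-k\one[j=a]),\label{eq:u}\\
G&=(B-r_i)\big(\hat p(K)-e_i\big)+\Lambda A\sum_jx_j\hat\rho_{aj}(e_j-e_a).\label{eq:G}
\end{align}
The vector $G$ can be computed from our observations, and $\norm{G}_1\le2B+2\Lambda/\lambda\le4B$.

\begin{lemma}\label{lem:split}
For every $x^*\in\IRD(v,M)$ and $r\in[0,1]^n$,
\[
\ip{r}{x^*}-\E[r_i]\le\ip{u}{x^*-x}+\E\ip{G}{\theta-\varphi(v)}.
\]
\end{lemma}

This inequality has no error term. The component $B(\hat p(K)-e_i)$ of $G$ is a log-loss gradient, and it absorbs all second-order effects of misestimation. We are left with two online linear problems, one for $\theta$ and one for $x$.

\subsection{Tracking Scores at All Time Scales}

Let $J=1+\lceil\log_2T\rceil$, and let $\alpha_\ell=2^{-\ell}$ for $0\le\ell<J$.

\begin{definition}[Memory Energy]
Set $w^\ell_1=v_1$, $y^\ell_t=v_t-w^\ell_t$ and $w^\ell_{t+1}=w^\ell_t+\alpha_\ell y^\ell_t$, so that $w^\ell$ is a moving average of $v$. The energy of the memory is $\En=\sum_\ell\En_\ell$, where $\En_\ell=\alpha_\ell\sum_{t=1}^T\norm{y^\ell_t}^2$.
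\end{definition}

Our estimate is a sum of $J$ gradient descent iterates, each forgetting at its own rate. Starting from $\beta^\ell_1=0$, set
\begin{equation}\label{eq:track}
\tilde\theta_t=\sum_\ell\beta^\ell_t,\qquad\theta_t=\Pi_\Theta(\tilde\theta_t),\qquad\beta^\ell_{t+1}=(1-\alpha_\ell)\beta^\ell_t-\eta\tilde G_t .
\end{equation}
Here $\Pi_\Theta$ clips each coordinate. We set $\tilde G_{t,j}=0$ if $G_{t,j}(\tilde\theta_{t,j}-\theta_{t,j})<0$, and $\tilde G_{t,j}=G_{t,j}$ otherwise.

\begin{lemma}\label{lem:track}
Suppose $\norm{G_t}_1\le4B$ for all $t$, and $\eta\ge2L\kappa/\lambda$. Then on every sample path $\norm{\delta\theta_t}_\infty\le8JB\eta$, and
\[
\sum_{t=1}^T\ip{G_t}{\theta_t-\varphi(v_t)}\le48JB^2\eta T+\frac{Jn}{\lambda^2\eta}+\frac{5n^2L^2}{\lambda^2\eta}\,\En .
\]
\end{lemma}

\subsection{A Bandit Algorithm with Imputed Feedback}

To choose $x_t$ we need estimates of $u_t$. Ordinary importance weighting is unavailable, because choice probabilities are unknown and \eqref{eq:u} involves the true ratios $\rho_{aj}$. We instead keep two numbers for each ordered pair of distinct items.

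The register $R_{ij}$ averages the rewards seen when $j$ was chosen over $i$. When $i$ is chosen over $j$, we credit $j$ with $R_{ij}$. The counter $N_{aj}$ grows in capped rounds with $a_t=a$ in which $j$ is shown. In such rounds it is credited to $j$ if $a$ is chosen, and reset if $j$ is chosen. Neither estimate is unbiased. However, the identity $p_i=\rho_{ij}p_j$ holds in every menu containing $i$ and $j$, and it makes the biases telescope. The parameters are
\[
\bar N=1+\Big\lceil\frac{2k}{\lambda}\log(nT)\Big\rceil,\qquad S=1+\Lambda\bar N,\qquad U=\frac{16nS}{\lambda^3}+9JB,\qquad b=8U^2\eta .
\]

\begin{algorithm}[ht]
\caption{(Imputed Hedge, with step size $\eta$).}\label{alg:base}
Set all $R_{ij}=N_{ij}=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\bar x_t\in\Delta(n)$ have $\bar x_{t,j}\propto\exp(\eta\sum_{s<t}g_{s,j})$, and let $x_t=(1-nb)\bar x_t+b\one$.
\item From $(x_t,\theta_t)$ compute $\mu_t,Z_t,z_t,A_t$ and $a=a_t$ as in Section \ref{sec:menus}. Show $K_t\sim z_t$, and observe $i_t$ and $r_t(i_t)$. Let $\sigma_t=k\lambda/F_t(K_t)$ and $W_{t,j}=Z_t/(k\lambda\mu_{t,j})$.
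\item Let $\tilde r_{i_t}=r_t(i_t)$, and let $\tilde r_j=R_{i_tj}$ for $j\in K_t\setminus\{i_t\}$. Then, for $i\in K_t\setminus\{i_t\}$, update $R_{ii_t}\leftarrow(1-\sigma_t)R_{ii_t}+\sigma_tr_t(i_t)$.
\item If $A_t=0$, let $\tilde\rho=0$. Otherwise let $\tilde\rho_a=(1-k)\sigma_t$, and for $j\in K_t\setminus\{a\}$ set
\[
N'_j=\min(N_{aj}+\sigma_t,\bar N),\qquad\tilde\rho_j=N'_j\one[i_t=a],\qquad N_{aj}\leftarrow N'_j\one[i_t\ne j].
\]
\item Let $\hat u_{t,j}=W_{t,j}(\sigma_t\tilde r_j+\Lambda\tilde\rho_j)$ for $j\in K_t$, and $\hat u_{t,j}=0$ otherwise. Let $g_{t,j}=\hat u_{t,j}+b/x_{t,j}$.
\item Compute $G_t$ by \eqref{eq:G} and $\theta_{t+1}$ by \eqref{eq:track}.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:hedge}
If $\eta\ge2L\kappa/\lambda$ and $nb\le1/2$, then against any adaptive adversary
\[
\E\Big[\max_j\sum_{t=1}^T\big(u_{t,j}-\ip{u_t}{x_t}\big)\Big]=O\Big(U^3\eta T+\frac{\log n}{\eta}\Big).
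\]
\end{lemma}

\begin{theorem}\label{thm:base}
Under the conditions of Lemma \ref{lem:hedge}, Algorithm \ref{alg:base} satisfies
\[
\Reg(T)\le O\Big(U^3\eta T+\frac{Jn}{\lambda^2\eta}\Big)+\frac{5n^2L^2}{\lambda^2\eta}\,\E[\En].
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:split} under $\E_t$ and sum over $t$. Bound $\sum_t\ip{u_t}{x^*}$ by $\max_j\sum_tu_{t,j}$, which does not depend on $x^*$. Now maximize over $x^*$, take expectations, and apply Lemmas \ref{lem:track} and \ref{lem:hedge}.
\end{proof}

\subsection{Damping the Memory}

A memory that only fluctuates randomly around a fixed point has energy $\tilde O(1+\kappa^2T)$. An adversary could try to create much more by luring the algorithm back and forth. We counter this by lowering the rewards of items whose weight in memory is above its moving averages. Let
\[
d_t=\sum_\ell\min(\kappa_t,\alpha_\ell)\,y^\ell_t .
\]
This vector is known before round $t$, and $\norm{d_t}_\infty\le J\kappa$.

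\begin{lemma}\label{lem:damp}
For every sequence of choices and every $x\in\Delta(n)$,
\[
\sum_{t=1}^T\ip{d_t}{e_{i_t}-x}\ge\tfrac12\En-J(2+4\kappa^2T).
\]
\end{lemma}

Thus low regret for the damped rewards implies low regret for the true rewards, with a multiple of $\En$ to spare. This pays for the last term of Theorem \ref{thm:base}.

\begin{theorem}[Main Regret Bound]\label{thm:main}
For every $(\lambda,L)$-smooth model, every $\gamma\in[0,1]$ and every adaptive adversary, Algorithm \ref{alg:main} uses $\operatorname{poly}(n,\log T)$ arithmetic operations per round and satisfies
\[
\Reg(T)=O\big(n^5k^6\lambda^{-20}\log^4(nT)\big)\cdot\Big(L\sqrt T+L^2(1-\gamma)T\Big).
\]
In particular, for fixed $n,\lambda,L$ and $\gamma\ge1-T^{-c}$, the regret is $\tilde O(\sqrt T+T^{1-c})$.
\end{theorem}

\begin{algorithm}[ht]
\caption{(Targeting $\EIRD$ with Damped Rewards).}\label{alg:main}
\begin{enumerate}
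\item Show arbitrary menus for $t_0=\lceil L\sqrt T\rceil$ rounds. Renumber the remaining $T'=T-t_0$ rounds from $1$, and define $J,U,b$ and $w^\ell$ for this shorter game.
\item Let $\kappa=1-\gamma+1/t_0$ and $\eta=30Jn^2L^2\kappa/\lambda^2$. If $nb>1/2$, keep showing arbitrary menus.
\item Otherwise run Algorithm \ref{alg:base} on the rewards $r'_t=\frac13\big(r_t+\one-\frac{d_t}{J\kappa}\big)$.
\end{enumerate}
\end{algorithm}

\begin{proof}
The claim is trivial if $t_0\ge T$. Otherwise we show that $\Reg(T)=O(t_0+U^3\eta T)$. If $nb>1/2$, this holds because $T<16nU^2\eta T\le U^3\eta T$.

Suppose then that $nb\le 1/2$. After the burn-in, the memory is known and its steps are at most $\kappa$. Also $\eta\ge2L\kappa/\lambda$. The vectors $r'_t$ lie in $[0,1]^n$ and are fixed before $K_t$ is drawn, and we can compute $r'_t(i_t)$. Hence Theorem \ref{thm:base} applies to them. By Lemma \ref{lem:damp}, for every $x^*$,
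\begin{align*}
\sum_{t\le T'}\ip{r_t}{x^*-e_{i_t}}&=3\sum_{t\le T'}\ip{r'_t}{x^*-e_{i_t}}-\frac1{J\kappa}\sum_{t\le T'}\ip{d_t}{e_{i_t}-x^*}\\
&\le3\sum_{t\le T'}\ip{r'_t}{x^*-e_{i_t}}-\frac{\En}{2J\kappa}+\frac2\kappa+4\kappa T .
\end{align*}
Maximize over $x^*$ and take expectations. Our choice of $\eta$ gives $15n^2L^2/(\lambda^2\eta)=1/(2J\kappa)$, so the energy terms cancel. Since $Jn/(\lambda^2\eta)\le1/\kappa\le t_0$ and $\kappa\le\eta$, the total regret, including the burn-in, is $O(t_0+U^3\eta T)$. Finally, $U=O(nk^2\lambda^{-6}\log(nT))$ and $L^2\kappa T\le L^2(1-\gamma)T+L\sqrt T$.
\end{proof}

\section{Barriers to Faster Rates}\label{sec:lower}

The first term in Theorem \ref{thm:main} is necessary for the usual reason.

\begin{theorem}\label{thm:sqrt}
For all $k<n$ and all $\gamma$, an oblivious adversary can force regret $\Omega(\sqrt T/k)$ on any algorithm, even if all scores equal $1$.
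\end{theorem}
\begin{proof}
Let the rewards of item $1$ be independent fair bits, and let all other rewards be $1/2$. Every algorithm earns $T/2$ in expectation. The uniform distribution on any menu lies in $\EIRD$, so the benchmark earns at least $T/2+\frac1k\big(\sum_t(r_t(1)-\frac12)\big)^+$. This has expectation $T/2+\Omega(\sqrt T/k)$.
\end{proof}

The second term is the cost of not knowing the preference model.

\begin{theorem}\label{thm:lower}
For each $c\in(0,1/2)$ there is a menu size $k$ such that the following holds with $n=k+1$, $\lambda=k/n$, $\gamma=1-T^{-c}$ and all large $T$. For every algorithm:
\begin{enumerate}
\item[(a)] some $(\lambda,1)$-smooth model and adaptive adversary force regret $\Omega(T^{1-c})$;
\item[(b)] some $(\lambda,1)$-smooth model forces regret $\Omega(T^{1-2c})$ for a fixed and known reward vector.
\end{enumerate}
The implied constants depend only on $c$, and the scores in these models have constant sum.
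\end{theorem}

In our construction, $k-1$ items are so valuable that they must be shown in nearly every round. The agent's choices among them drive a high-dimensional random walk, so the memory keeps reaching new points at resolution $1/H$. We hide independent perturbations of size $\Theta(1/H)$ in the scores at this resolution. A fixed item distribution remains realizable everywhere, but the menu distribution that realizes it depends on the hidden perturbation. This costs $\Omega(1/H^2)$ per round for fixed rewards, and $\Omega(1/H)$ when rewards are correlated with the perturbation. The proof is in Appendix \ref{app:lower}.

\appendix

\section{Omitted Proofs for Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:cap}}
\begin{proof}
Since $k=\sum_j\mu_j\le\sum_jh_j/\tau$, we have $\tau\le\sum_jh_j/k\le1/\lambda$. As $h_j\ge x_j$, this gives $\mu_j\ge\lambda x_j$. It also shows that $A=1$ implies $h_a>\tau$, so that $\mu_a=1$. From $F(K)\ge k\lambda$ and $Z\le k$ we get $z(K)\ge\lambda\pi(K)$, and hence $\Pr[j\in K]\ge\lambda^2x_j$.

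Let $V=\sum_j(h_j-\tau)^+$, so that $\sum_jh_j=k\tau+V$. The vector $x'_j=F_j\min(h_j,\tau)$ is proportional to $q$ and satisfies $x'\le x$. Therefore $q\ge x'$, and
\[
\ip r{x-q}\le\norm{x-x'}_1\le V .
\]
If $A=0$, then $\tau=\sum_jh_j/k$ and $V=0$. Suppose $A=1$. All $n>k$ menu times are positive, so at most $k-1$ items have $h_j>\tau$. Thus $V\le(k-1)(h_a-\tau)$, and
\[
\frac{V}{k-1}\le k(h_a-\tau)-V=kh_a-\sum_jh_j=\frac1{F_a}\Big(kx_a-\sum_jx_j\hat\rho_{aj}\Big).
\]
Since $F_a\ge\lambda$, the claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:split}}
\begin{proof}
Write $\varepsilon=\theta-\varphi(v)$ and $p(K)=p(K,v)$, and let $D(K)=\ip{\hat p(K)-p(K)}{\varepsilon}$. By \eqref{eq:ird} we have $\ip r{x^*}\le\ip u{x^*}$. By Lemma \ref{lem:cap}, $\ip ux\le\ip rq+\Lambda A\sum_jx_j(\rho_{aj}-\hat\rho_{aj})$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\E\ip r{\hat p(K)-p(K)}+\Lambda A\sum_jx_j(\rho_{aj}-\hat\rho_{aj})\le\E\ip G\varepsilon .
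\end{equation}

\paragraph{The reward term.}
Fix $K$. For $s\in[0,1]$, let $p^s$ be the choice distribution on $K$ for the log-scores $\varphi(v)+s\varepsilon\in\Theta$. Then $p^0=p(K)$, $p^1=\hat p(K)$, and $p^s_j\ge\lambda/k$ for $j\in K$. Let $m(s)$ and $V(s)$ be the mean and variance of $\varepsilon_j$ for $j\sim p^s$. We have $\frac{d}{ds}p^s_j=p^s_j(\varepsilon_j-m(s))$. Hence $m'=V$, and $D(K)=m(1)-m(0)=\int_0^1V\ge0$.

The function $P(s)=\ip r{p^s}$ satisfies $P''=\sum_jr_jp^s_j[(\varepsilon_j-m)^2-V]\le V$, so $P(1)-P(0)\le P'(0)+D(K)$. Also $P'(0)=\sum_jr_jp^0_j(\varepsilon_j-m(1))+P(0)D(K)$. Together these give
\begin{equation}\label{eq:rew}
\ip r{\hat p(K)-p(K)}\le\E\big[r_i\ip{e_i-\hat p(K)}{\varepsilon}\mid K\big]+2D(K).
\end{equation}

\paragraph{The penalty term.}
Suppose $A=1$, so that $a\in K$ almost surely. We have $\rho_{aj}=\hat\rho_{aj}e^{\varepsilon_j-\varepsilon_a}$, and both ratios are at most $1/\lambda$. By Taylor's theorem,
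\[
\rho_{aj}-\hat\rho_{aj}\le\hat\rho_{aj}(\varepsilon_j-\varepsilon_a)+\frac{(\varepsilon_j-\varepsilon_a)^2}{2\lambda}.
\]
From $V(s)=\sum_{j<j'}p^s_jp^s_{j'}(\varepsilon_j-\varepsilon_{j'})^2$ we get $D(K)\ge(\lambda/k)^2\sum_{j\in K}(\varepsilon_j-\varepsilon_a)^2$. Lemma \ref{lem:cap} then gives $\E D(K)\ge\lambda^4k^{-2}\sum_jx_j(\varepsilon_j-\varepsilon_a)^2$. So for either value of $A$,
\begin{equation}\label{eq:pen}
\Lambda A\sum_jx_j(\rho_{aj}-\hat\rho_{aj})\le\Lambda A\sum_jx_j\hat\rho_{aj}(\varepsilon_j-\varepsilon_a)+(B-2)\,\E D(K).
\end{equation}
Finally, $\E\ip{\hat p(K)-e_i}{\varepsilon}=\E D(K)$. Adding \eqref{eq:pen} to the expectation of \eqref{eq:rew} therefore yields \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:track}}
\begin{proof}
By induction $\norm{\beta^\ell_t}\le4B\eta/\alpha_\ell$, and so $\norm{\delta\beta^\ell_t}\le8B\eta$. Clipping is nonexpansive, which gives the first claim.

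Next, $\ip{G_t}{\theta_t-\vartheta}\le\ip{\tilde G_t}{\tilde\theta_t-\vartheta}$ for all $\vartheta\in\Theta$. For a coordinate that is kept, this follows from $G_{t,j}(\tilde\theta_{t,j}-\theta_{t,j})\ge0$. For a coordinate that is zeroed, $\theta_{t,j}$ is the endpoint of $[\log\lambda,0]$ that minimizes $s\mapsto G_{t,j}s$.

Define $\xi^\ell_t=\varphi(w^\ell_t)-\varphi(w^{\ell+1}_t)$ for $\ell<J-1$, and $\xi^{J-1}_t=\varphi(w^{J-1}_t)$. These vectors sum to $\varphi(w^0_t)$. Since $w^0_t=v_{\max(t-1,1)}$, we have $\norm{\varphi(w^0_t)-\varphi(v_t)}_\infty\le2L\kappa/\lambda\le\eta$. Thus
\begin{equation}\label{eq:levels}
\sum_t\ip{G_t}{\theta_t-\varphi(v_t)}\le4B\eta T+\sum_\ell\sum_t\ip{\tilde G_t}{\beta^\ell_t-\xi^\ell_t}.
\end{equation}
Fix $\ell$ and drop it from the notation. Substitute $\eta\tilde G_t=-\delta\beta_t-\alpha\beta_t$ and sum by parts:
\begin{align*}
\eta\sum_t\ip{\tilde G_t}{\beta_t-\xi_t}
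={}&\tfrac12\sum_t\norm{\delta\beta_t}^2-\tfrac12\norm{\beta_{T+1}}^2+\ip{\beta_{T+1}}{\xi_T}\\
&-\sum_{t\ge2}\ip{\beta_t}{\delta\xi_{t-1}}+\alpha\sum_t\ip{\beta_t}{\xi_t}-\alpha\sum_t\norm{\beta_t}^2\\
\le{}&32B^2\eta^2T+\tfrac12\norm{\xi_T}^2+\sum_t\Big(\frac\alpha2\norm{\xi_t}^2+\frac1{2\alpha}\norm{\delta\xi_t}^2\Big).
\end{align*}
The last step applies the AM--GM inequality to each inner product.

We always have $\norm{\xi^\ell_t}^2\le n\log^2\lambda\le n/\lambda^2$. The map $\varphi$ is Lipschitz in the Euclidean norm with constant $L'=nL/\lambda$. So for $\ell<J-1$,
\[
\norm{\xi^\ell_t}\le L'\big(\norm{y^\ell_t}+\norm{y^{\ell+1}_t}\big),\qquad
\norm{\delta\xi^\ell_t}\le L'\alpha_\ell\big(\norm{y^\ell_t}+\tfrac12\norm{y^{\ell+1}_t}\big),
\]
and the last sum is at most $L'^2(2\En_\ell+\frac52\En_{\ell+1})$. For $\ell=J-1$ we have $\alpha_\ell T\le1$, and that sum is at most $n/(2\lambda^2)+L'^2\En_\ell/2$. Summing over $\ell$ gives at most $32JB^2\eta^2T+Jn/\lambda^2+5L'^2\En$. Divide by $\eta$ and insert the result in \eqref{eq:levels}.
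\end{proof}

\subsection{Proof of Lemma \ref{lem:hedge}}
\begin{proof}
Let $Q_{t,ij}\in[0,S]$ be the value of $R_{ij}+\Lambda N_{ij}$ at the start of round $t$. It can change only when $j\in K_t$. Put $\rho_{t,ij}=f_i(v_t)/f_j(v_t)$ and $\Gamma_{t,ij}=W_{t,j}\rho_{t,ij}$. Sums over $i$ below exclude $i=j$. The definition of $z_t$, the bounds $\lambda\le\sigma_t\le1$, and Lemma \ref{lem:cap} give
\begin{equation}\label{eq:W}
\E_t\big[\sigma_t\one[j\in K_t]\big]=\frac1{W_{t,j}},\quad
\Pr\nolimits_t[j\in K_t]\le\frac1{\lambda W_{t,j}},\quad
W_{t,j}\le\frac1{\lambda^2x_{t,j}},\quad
\Gamma_{t,ij}\le\frac1{\lambda^3x_{t,j}}.
\end{equation}
We have $|\hat u_{t,j}|\le SW_{t,j}\one[j\in K_t]$ and $x_{t,j}\ge b$. Consequently
\begin{equation}\label{eq:g}
|g_{t,j}|\le\frac{2S}{\lambda^2b},\qquad\E_t|g_{t,j}|\le\frac{2S}\lambda,\qquad\E_t\,g_{t,j}^2\le2+\frac{2S^2}{\lambda^3x_{t,j}}.
\end{equation}

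\paragraph{Step 1: the bias is an increment.}
Condition also on $K_t=K$ with $j\in K$, write $p=p(K,v_t)$, and drop the index $t$. Since $\rho_{ij}p_j=p_i$ for $i\in K$,
\[
\sum_i\rho_{ij}\,\E[\delta R_{ij}]=\sigma\sum_{i\in K\setminus\{j\}}p_i(r_j-R_{ij})=\sigma\big(r_j-\E[\tilde r_j]\big).
\]
If $A=1$ and $j\ne a$, then $a\in K$, and so
\[
\rho_{aj}\,\E[\delta N_{aj}]=\rho_{aj}(N'_j-N_{aj})-p_aN'_j=\rho_{aj}(N'_j-N_{aj})-\E[\tilde\rho_j].
\]
If $A=1$ and $j=a$, then $\tilde\rho_a=\sigma(\rho_{aa}-k)$, and no counter $N_{ia}$ changes.

Define the overflow $o_{t,j}=\Lambda\Gamma_{t,aj}(N_{aj}+\sigma_t-N'_j)\ge0$ when $A_t=1$ and $j\in K_t\setminus\{a\}$, with $N_{aj}$ taken before its update. Let $o_{t,j}=0$ otherwise, and put
\[
Y_{t,j}=\hat u_{t,j}+o_{t,j}+\sum_i\Gamma_{t,ij}\,\delta Q_{t,ij}.
\]
The identities above say that $\E_t[Y_{t,j}\mid K_t]=W_{t,j}\sigma_t\one[j\in K_t]\,u_{t,j}$. Moreover $|Y_{t,j}|\le(2nS/\lambda)W_{t,j}\one[j\in K_t]$. By \eqref{eq:W},
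\begin{equation}\label{eq:Y}
\E_tY_{t,j}=u_{t,j},\qquad|u_{t,j}-Y_{t,j}|\le\frac U{x_{t,j}},\qquad\E_t(u_{t,j}-Y_{t,j})^2\le\frac{U^2}{x_{t,j}}.
\end{equation}

\paragraph{Step 2: the weights move slowly.}
Let $\omega_t=\eta(2\norm{g_t}_\infty+9JB)$. By \eqref{eq:g},
\[
\omega_t\le U\eta/b=1/(8U),\qquad\E_t\omega_t\le U\eta,\qquad\E_t\omega_t^2\le\eta\le b .
\]
We have $\norm{\delta\log x_t}_\infty\le\norm{\delta\log\bar x_t}_\infty\le2\eta\norm{g_t}_\infty$ and $\norm{\delta\varphi(v_t)}_\infty\le\eta$. With Lemma \ref{lem:track}, this gives
\[
\norm{\delta\log x_t}_\infty+\norm{\delta\theta_t}_\infty+\norm{\delta\varphi(v_t)}_\infty\le\omega_t .
\]
The threshold $\tau$ is a nondecreasing function of $h$ and is homogeneous of degree one, so $|\delta\log\tau_t|\le\norm{\delta\log h_t}_\infty\le\omega_t$. Hence the logarithms of $\mu_j$, $Z$, $W_j$, $\Gamma_{ij}$ and $x_j\Gamma_{ij}$ change by at most $2\omega_t$, $3\omega_t$, $5\omega_t$, $7\omega_t$ and $8\omega_t$ respectively. As $8\omega_t\le1$, we obtain
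\begin{equation}\label{eq:slow}
|\delta\Gamma_{t,ij}|\le\frac{16\omega_t}{\lambda^3x_{t,j}},\qquad|\delta(x_{t,j}\Gamma_{t,ij})|\le\frac{16\omega_t}{\lambda^3}.
\end{equation}

\paragraph{Step 3: no item is undervalued.}
Let $\Psi_{t,j}=\sum_i\Gamma_{t,ij}Q_{t,ij}$, and define
\[
\zeta_{t,j}=u_{t,j}-\hat u_{t,j}-o_{t,j}-\delta\Psi_{t,j}=(u_{t,j}-Y_{t,j})-\sum_i(\delta\Gamma_{t,ij})\,Q_{t+1,ij}.
\]
By \eqref{eq:slow}, the last sum has absolute value at most $U\omega_t/x_{t,j}$. Combining this with \eqref{eq:Y} and Step 2,
\[
\eta|\zeta_{t,j}|\le\frac{2U\eta}b\le1,\qquad\E_t\zeta_{t,j}\le\frac{U^2\eta}{x_{t,j}},\qquad\E_t\zeta_{t,j}^2\le\frac{4U^2}{x_{t,j}}.
\]
Using $e^s\le1+s+s^2$ for $s\le1$, we get $\E_te^{\eta\zeta_{t,j}}\le1+5U^2\eta^2/x_{t,j}\le e^{\eta b/x_{t,j}}$. So $\exp(\eta\sum_t(\zeta_{t,j}-b/x_{t,j}))$ has expectation at most $1$ for each $j$. By Jensen's inequality,
\[
\E\max_j\sum_t(\zeta_{t,j}-b/x_{t,j})\le\frac{\log n}\eta .
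\]

Each update of a counter adds at most $1$ to it, and resets it with conditional probability at least $\lambda/k$. An overflow requires $\bar N-1$ consecutive updates of one counter without a reset. By a union bound over the counter and the first such update, this has probability at most $n^2T(1-\lambda/k)^{\bar N-1}\le1/T$. Both $o_{t,j}$ and $\Psi_{T+1,j}$ are at most $U/b\le1/\eta$, and $\Psi_{1,j}=0$. Since $u_{t,j}-g_{t,j}=\zeta_{t,j}-b/x_{t,j}+o_{t,j}+\delta\Psi_{t,j}$, we conclude that
\begin{equation}\label{eq:s3}
\E\max_j\sum_t(u_{t,j}-g_{t,j})\le\frac{\log n+2}\eta .
\end{equation}

\paragraph{Step 4: our own play is not overvalued.}
By \eqref{eq:Y} and $o_{t,j}\ge0$,
\[
\E\sum_t\ip{x_t}{\hat u_t-u_t}\le-\E\sum_{j,i}\sum_tx_{t,j}\Gamma_{t,ij}\,\delta Q_{t,ij}\le S\,\E\sum_{j,i}\sum_t|\delta(x_{t,j}\Gamma_{t,ij})| .
\]
The second inequality is summation by parts, using $Q_{1,ij}=0$ and $0\le Q_{t,ij}\le S$. By \eqref{eq:slow}, the right side is at most $nU^2\eta T$. The bonuses add $nb$ per round, so
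\begin{equation}\label{eq:s4}
\E\sum_t\ip{x_t}{g_t-u_t}\le9nU^2\eta T\le U^3\eta T .
\end{equation}

\paragraph{Step 5: exponential weights.}
Since $\eta\norm{g_t}_\infty\le\omega_t\le1$, the standard bound for exponential weights gives
\[
\max_j\sum_t\big(g_{t,j}-\ip{\bar x_t}{g_t}\big)\le\frac{\log n}\eta+\eta\sum_t\sum_j\bar x_{t,j}g_{t,j}^2 .
\]
We have $\bar x_t\le2x_t$ and $\norm{\bar x_t-x_t}_1\le2nb$. So \eqref{eq:g} yields $\E_t\sum_j\bar x_{t,j}g_{t,j}^2\le U^2$ and $\E_t\ip{\bar x_t-x_t}{g_t}\le4nbS/\lambda\le2U^3\eta$. Hence
\[
\E\max_j\sum_t\big(g_{t,j}-\ip{x_t}{g_t}\big)\le\frac{\log n}\eta+3U^3\eta T .
\]
Adding \eqref{eq:s3} and \eqref{eq:s4} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:damp}}
\begin{proof}
Fix $\ell$, drop it from the notation, and let $m_t=\min(\kappa_t,\alpha)$. We have $v_t=y_t+w_t$ and $\delta w_t=\alpha y_t$. By \eqref{eq:mem},
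\[
e_{i_t}-x=\frac{\delta y_t}{\kappa_t}+\Big(1+\frac\alpha{\kappa_t}\Big)y_t+(w_t-x).
\]
Take the inner product with $m_ty_t$, and apply the identity $2\ip{h_t}{\delta h_t}=\delta(\norm{h_t}^2)-\norm{\delta h_t}^2$ to $h_t=y_t$ and to $h_t=w_t-x$:
\[
m_t\ip{y_t}{e_{i_t}-x}=\frac{m_t}{2\kappa_t}\delta\big(\norm{y_t}^2\big)+\frac{m_t}{2\alpha}\delta\big(\norm{w_t-x}^2\big)-\frac{m_t}{2\kappa_t}\norm{\delta y_t}^2+m_t\Big(1-\frac\alpha2+\frac\alpha{\kappa_t}\Big)\norm{y_t}^2 .
\]
The sequences $m_t/\kappa_t$ and $m_t/\alpha$ are monotone with values in $[0,1]$, so each is an average of indicators of intervals. The squared norms $\norm{y_t}^2$ and $\norm{w_t-x}^2$ lie in $[0,2]$. By telescoping, each of the first two terms sums over $t$ to at least $-1$.

For the third term, $y_1=0$ and $y_{t+1}=(1-\alpha)y_t+\delta v_t$, with $\norm{\delta v_t}\le\sqrt2\kappa$. Hence $\alpha\norm{y_t}\le\sqrt2\kappa$ and $\norm{\delta y_t}^2\le8\kappa^2$, so this term is at least $-4\kappa^2$.

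The coefficient in the fourth term is at least $\alpha/2$, whether $m_t=\alpha$ or $m_t=\kappa_t$. The sum over $t$ is therefore at least $\En_\ell/2-2-4\kappa^2T$. Summing over $\ell$ proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $H=T^c$, $\epsilon=1/(20H)$, $\epsilon'=(1-1/k)\epsilon$ and $m=\lfloor\sqrt H\rfloor$. The constant $k$ is fixed in Lemma \ref{lem:fresh}, and $T$ is taken large given $c$ and $k$. We draw the model at random and bound the average regret from below, which suffices.

\subsection{The Preference Models}

Let $\mathcal N\subset\Delta(n)$ be a maximal set whose pairwise $\ell_1$ distances exceed $\epsilon$. For $u\in\mathcal N$, put $\tilde\psi_u(v)=(1-\norm{v-u}_1/(2\epsilon))^+$. By maximality, $\norm{\tilde\psi(v)}\ge1/2$. By comparing volumes of $\ell_1$ balls, $\tilde\psi(v)$ has at most $5^n$ nonzero entries. With independent uniform signs $(s_u)_{u\in\mathcal N}$ and $\nu=5^{-n-2}$, define
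\[
\psi(v)=\nu\,\frac{\tilde\psi(v)}{\norm{\tilde\psi(v)}},\qquad X(v)=\sum_us_u\psi_u(v).
\]
Then $|X(v)|\le1$ and $\E X(v)^2=\nu^2$. If $\norm{v-v'}_1>4\epsilon$, then $\psi(v)$ and $\psi(v')$ have disjoint supports. Normalization is $2$-Lipschitz on vectors of norm at least $1/2$, so
\[
|X(v)-X(v')|\le\sqrt{2\cdot5^n}\cdot2\nu\cdot\sqrt{2\cdot5^n}\cdot\frac{\norm{v-v'}_1}{2\epsilon}=\frac{2\norm{v-v'}_1}{25\epsilon}.
\]
Call items $k$ and $k+1$ the \emph{fillers}, and give them the labels $\chi=+1$ and $\chi=-1$. Set $\tilde f_i=1$ for $i<k$, and $\tilde f_i=1/(1+\chi\epsilon X)$ for the filler with label $\chi$. The scores are $f=(k+\frac12)\tilde f/\norm{\tilde f}_1$. For large $T$ they lie in $[k/n,1]$. They are $4$-Lipschitz functions of $\epsilon X$, and hence $1$-Lipschitz in $v$.

Call a menu, or a round in which it is shown, \emph{regular} if the menu contains $[k-1]$. There are two regular menus, one for each filler. In the one with label $\chi$, the filler is chosen with probability
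\begin{equation}\label{eq:filler}
\frac1{k(1+\chi\epsilon'X(v))}.
\end{equation}
An irregular menu contains both fillers. Since $\tilde f_k+\tilde f_{k+1}\ge2$, a filler is then chosen with probability at least $2/k$. At every $v$, mixing the regular menus with weights $(1+\chi\epsilon'X(v))/2$ induces
\[
x^*=\Big(\frac1k,\dots,\frac1k,\frac1{2k},\frac1{2k}\Big).
\]
Thus $x^*\in\EIRD(M)$ for every choice of signs.

\subsection{The Memory Rarely Returns}

Let $C_t=|\{s<t:\norm{v_t-v_s}_1\le4\epsilon\}|$. Let $\mathcal R_t$ be the event that all rounds $s$ with $\max(1,t-m)\le s<t$ are regular. If $I$ is the number of irregular rounds, then
\begin{equation}\label{eq:irr}
\sum_t\Pr[\mathcal R_t^c]\le m\,\E I .
\end{equation}

\begin{lemma}\label{lem:fresh}
There is $k=k(c)$ such that, for all large $T$, every algorithm satisfies $\E[C_t\one_{\mathcal R_t}]\le1/34$ for all $t\le T$.
\end{lemma}
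\begin{proof}
Fix $s<t$ and let $h=\min(t-s,m)$. Condition on the signs and on all rounds before $t-h$, which determine $v_s$. Put $\iota_r=\min(i_r,k)$ for $t-h\le r<t$. For $j<k$,
\[
v_{t,j}=\text{const}_j+\sum_{r=t-h}^{t-1}a_r\one[\iota_r=j],\qquad a_r=\kappa_{t-1}\gamma^{t-1-r}\ge\frac1{2H}=10\epsilon .
\]
So the event $\mathcal C=\{\sum_{j<k}|v_{t,j}-v_{s,j}|\le4\epsilon\}$ depends only on the string $\iota$.

A regular menu has exactly one item for each value of $\iota_r$, and that item is chosen with probability at most $(1+3\epsilon)/k$. Hence the probability that $\mathcal R_t$ holds and $\iota$ equals a given string is at most $(1+3\epsilon)^mk^{-h}\le2k^{-h}$. It follows that $\Pr[\mathcal C\cap\mathcal R_t]\le2P$, where $P$ is the probability of $\mathcal C$ for a uniformly random string. We bound $P$ in two ways.

First, changing $\iota_{t-1}$ moves $(v_{t,j})_{j<k}$ by more than $8\epsilon$ in $\ell_1$. Thus $P\le1/k$.

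Second, let $d=\lceil5/c\rceil$ and $k\ge4d$. Choose disjoint sets $B_1,B'_1,\dots,B_d,B'_d\subseteq[k-1]$ of equal size at least $k/(4d)$. Let $h_g$ count the indices $r$ with $\iota_r\in B_g\cup B'_g$. By a Chernoff bound, all $h_g$ are at least $h/(4d)$, except with probability at most $de^{-h/(16d)}$.

Condition on which union $B_g\cup B_g'$, if any, contains each $\iota_r$. The $d$ quantities $\sum_{j\in B_g}v_{t,j}$ are then independent. Each is a constant plus a sum of $h_g$ fair bits with weights at least $10\epsilon$. The event $\mathcal C$ confines each to an interval of length $8\epsilon$. By the Littlewood--Offord lemma of \citet{E45}, a weighted sum of $N$ independent fair bits lies in an interval shorter than every weight with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$. Therefore
\[
P\le(4d/h)^{d/2}+de^{-h/(16d)}\le c_dh^{-d/2},
\]
where $c_d$ depends only on $d$. Summing over $s$,
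\[
\E[C_t\one_{\mathcal R_t}]\le2\sum_{h\ge1}\min\big(1/k,\;c_dh^{-d/2}\big)+2c_dTm^{-d/2}.
\]
As $d>2$, the first term tends to $0$ as $k\to\infty$, by dominated convergence. Fix $k$ so that it is at most $1/68$. The second term is $O(T^{1-cd/4})=O(T^{-1/4})$.
\end{proof}

\subsection{Regret Bounds}

We work with losses $\one-r_t$, and give items $i<k$ loss $0$. Write $X_t=X(v_t)$. Let $\mathcal H_t$ consist of the algorithm's menus and observations before round $t$, together with $K_t$. Let $\mathrm{reg}_t=\E[\ip{r_t}{x^*-e_{i_t}}\mid\mathcal H_t]$. The average regret is at least $\sum_t\E[\mathrm{reg}_t]$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Give the filler with label $\chi$ the loss
\[
\tfrac34(1+\chi\epsilon'X_t)-\tfrac18\chi X_t\one[C_t=0]\ \in\ [\tfrac12,1].
\]
The loss of $x^*$ is $3/(4k)$ in every round. An irregular menu has expected loss at least $1/k$, so in that case $\mathrm{reg}_t\ge1/(4k)$. For the regular menu with label $\chi$, \eqref{eq:filler} gives
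\[
\mathrm{reg}_t=\frac{\one[C_t=0]}{8k}\,\E\Big[\frac{-\chi X_t}{1+\chi\epsilon'X_t}\;\Big|\;\mathcal H_t\Big].
\]
If $C_t=0$, the likelihood of $\mathcal H_t$ involves none of the signs in the support of $\psi(v_t)$. Then $X_t$ is conditionally symmetric with second moment $\nu^2$, and the expectation above equals $\E[\epsilon'X_t^2/(1-\epsilon'^2X_t^2)\mid\mathcal H_t]\ge\epsilon'\nu^2$. With $D_1=\epsilon'\nu^2/(8k)$, every round therefore satisfies
\[
\mathrm{reg}_t\ge D_1\one[C_t=0]+\frac1{8k}\one[t\text{ is irregular}].
\]
Lemma \ref{lem:fresh} implies $\Pr[C_t=0]\ge\frac12-\Pr[\mathcal R_t^c]$. By \eqref{eq:irr}, the regret is at least
\[
\frac{D_1T}2+\Big(\frac1{8k}-D_1m\Big)\E I\ge\frac{D_1T}2=\Omega(T^{1-c}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Give both fillers loss $1$ in every round, so that $x^*$ has loss $1/k$. In an irregular round, $\mathrm{reg}_t\ge1/k$. In a regular round, \eqref{eq:filler} and the inequality $\frac1{1+y}-1\ge-y+\frac{y^2}2$ for $|y|<1$ give
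\begin{equation}\label{eq:second}
\mathrm{reg}_t\ge\frac{\epsilon'}k\Big(\frac{\epsilon'}2\,\E[X_t^2\mid\mathcal H_t]-\big|\E[X_t\mid\mathcal H_t]\big|\Big)\ge-\frac\epsilon k .
\end{equation}
As in part (a), $\E[X_t^2\mid\mathcal H_t]\ge\nu^2\one[C_t=0]\ge\nu^2(1-C_t)$.

We next bound the posterior mean. The log-probability of any choice is a $4\epsilon$-Lipschitz function of $X$. So flipping $s_u$ changes the log-likelihood of $\mathcal H_t$ by at most $8\epsilon\sum_{r<t}\psi_u(v_r)$. A sign with log-odds $y$ has mean $\tanh(y/2)$. Conditioning on the other signs and then averaging, we get $|\E[s_u\mid\mathcal H_t]|\le4\epsilon\sum_{r<t}\psi_u(v_r)$. Hence
\[
\big|\E[X_t\mid\mathcal H_t]\big|\le4\epsilon\sum_{r<t}\ip{\psi(v_r)}{\psi(v_t)}\le4\epsilon\nu^2C_t .
\]
Let $D_2=\epsilon\epsilon'\nu^2/(4k)$. Since $\epsilon'\ge\epsilon/2$, regular rounds satisfy $\mathrm{reg}_t\ge D_2(1-17C_t)$. We use this bound on $\mathcal R_t$, and the last bound of \eqref{eq:second} off $\mathcal R_t$. Every round then satisfies
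\[
\mathrm{reg}_t\ge D_2\big(1-17C_t\one_{\mathcal R_t}\big)-\frac{2\epsilon}k\one_{\mathcal R_t^c}+\frac1{2k}\one[t\text{ is irregular}].
\]
By Lemma \ref{lem:fresh} and \eqref{eq:irr}, the regret is at least
\[
\frac{D_2T}2+\Big(\frac1{2k}-\frac{2\epsilon m}k\Big)\E I\ge\frac{D_2T}2=\Omega(T^{1-2c}).\qedhere
\]
\end{proof}

\end{document}
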